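\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{gr}

\begin{document}

\title[R-regularity and Lipschitz selections]{An exact criterion for R-regularity, and Lipschitz selections of parametric constraint systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a smooth parametric system of equalities and inequalities in a Banach space is R-regular at a solution if and only if no nearby nonzero vector of constraint violations is annihilated by the adjoint of the Jacobian at that solution. For data Lipschitz in the parameter, this condition makes the solution mapping Lipschitz-like and yields a Lipschitz selection through every nearby point of its graph.
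\end{abstract}
\maketitle

\section{Introduction}

Many stability results in parametric optimization rest on the Lipschitz behaviour of the feasible set. We consider two forms of this behaviour. One is the Lipschitz-like (Aubin) property. The other is R-regularity, also called Robinson stability, which is a local error bound uniform in the parameter.

Let $X$ be a real Banach space, $\mathcal G$ a normed space, and $h=(h_1,\dots,h_n):\mathcal G\times X\to\R^n$. With $I=\{1,\dots,m\}$ and $I_0=\{m+1,\dots,n\}$, put
\begin{equation}\label{eq:F}
F(p)=\{x\in X\mid h_i(p,x)\le 0,\ i\in I,\quad h_i(p,x)=0,\ i\in I_0\}.
\end{equation}
The parameter ranges over a set $P\subset\mathcal G$, for instance $P=\dom F$. We fix $p^0\in P$ and $x^0\in F(p^0)$.

Robinson \cite{Rob76} obtained R-regularity from the Mangasarian--Fromovitz condition. Results under constant rank conditions go back to Janin \cite{Jan} and to Minchenko and Stakhovski \cite{MS}. Our starting point is the theorem of Bednarczuk, Minchenko and Rutkowski \cite[Theorems 4.1 and 5.3]{BMR}. It states that, in a Hilbert space, lower semicontinuity of $F$ and the relaxed constant rank constraint qualification (RCRCQ) make $F$ R-regular and Lipschitz-like relative to $\dom F$. In finite dimensions, Mehlitz and Minchenko \cite{MM} weakened RCRCQ to the relaxed constant positive linear dependence condition (RCPLD). Gfrerer and Mordukhovich \cite{GM} gave directional sufficient conditions of first and second order. For systems without a parameter, error bounds are also known under quasinormality \cite{MT}, under the constant rank of the subspace component (CRSC) \cite{AHSS2,KMO}, and under a relaxation of CRSC \cite{ARS}.

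None of these conditions is necessary. The characterizations known to us ask for a uniform estimate: bounded Lagrange multipliers together with lower semicontinuity (\cite[Theorem 3.1]{BMR}, \cite[Theorem 3.3]{GM}), or subgradients of the residual that stay away from zero \cite{LMY}.

We give a characterization that contains no estimate. Let $\nu(p,x)\in\R^n$ be the vector of constraint violations, that is, $\nu_i=\max\{h_i,0\}$ for $i\in I$ and $\nu_i=h_i$ for $i\in I_0$. The condition is that, for all $(p,x)\in P\times X$ near $(p^0,x^0)$,
\begin{equation}\label{eq:RN}
\sum_{i=1}^n\nu_i(p,x)\,\nabla_xh_i(p^0,x^0)=0\quad\Longrightarrow\quad \nu(p,x)=0 .
\end{equation}
Note that the gradients are taken at the reference point only. We improve the theorems of \cite{BMR,MM} in three respects.
\begin{enumerate}
\item \emph{The hypothesis becomes exact.} Condition \eqref{eq:RN} is necessary and sufficient for R-regularity (Theorem \ref{thm:criterion}). This holds in every Banach space and needs only strict differentiability at the reference point. Lower semicontinuity is a consequence of \eqref{eq:RN}.
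\item \emph{The conclusion becomes stronger.} If $h$ is Lipschitz in $p$, then \eqref{eq:RN} gives local retractions $R(p,\cdot)$ onto $F(p)$ that are jointly Lipschitz in both variables. Thus $F$ is Lipschitz-like, and it has a Lipschitz selection through every nearby point of its graph (Theorem \ref{thm:main}).
\item \emph{The best constant is identified.} It is the largest of finitely many Hoffman constants of the linearization at $(p^0,x^0)$ (Theorem \ref{thm:modulus}).
\end{enumerate}

The proof carries the Lyapunov--Schmidt reduction over to inequalities. For a system of equations, solving $\nabla h(x^0)^*h(x)=0$ in place of $h(x)=0$ is a classical device, see Ben-Israel \cite{BI}, and an error bound is known to force the solution set to be a manifold \cite{BeI}. Iterated least-norm solutions of linearized inequalities were used, under a constraint qualification, by Robinson \cite{Rob72}. Our observation is that the equation on the left of \eqref{eq:RN} can be solved in a Lipschitz way with no constraint qualification.

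Section 2 fixes the assumptions and treats linear systems. The criterion and the best constant are obtained in Section 3. Section 4 derives \eqref{eq:RN} from lower semicontinuity and a rank condition weaker than RCPLD. Section 5 contains the theorem on Lipschitz-likeness and selections, and Section 6 applies it to bilevel programs.

\section{Basic concepts and a lemma on linear systems}

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and the maximum norm of $\R^n$, and we let $\dist(x,\emptyset)=+\infty$. The graph of $F$ is $\gr F$, and $I(p,x)=\{i\in I\mid h_i(p,x)=0\}$. For $\delta>0$ put
\[
P_\delta=\{p\in P\mid \|p-p^0\|<\delta\},\qquad V_\delta=\{x\in X\mid\|x-x^0\|<\delta\}.
\]
All parameters below belong to $P$, and all local properties are understood at $(p^0,x^0)$ relative to $P$. The following assumption is in force throughout.
\begin{enumerate}
\item[(A)] The map $h(\cdot,x^0)$ is continuous at $p^0$. There is a bounded linear operator $A:X\to\R^n$, $Ax=(\langle a_i,x\rangle)_{i=1}^n$ with $a_i\in X^*$, such that for every $\varepsilon>0$ and some $\delta=\delta(\varepsilon)>0$
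\begin{equation}\label{eq:A}
|h(p,x)-h(p,y)-A(x-y)|\le\varepsilon\|x-y\|,\qquad p\in P_\delta,\ x,y\in V_\delta .
\end{equation}
\end{enumerate}
It implies that $h$ is continuous at $(p^0,x^0)$. It also implies that, for small $\delta$, the map $h(p,\cdot)$ is continuous on $V_\delta$ for each $p\in P_\delta$. Two further assumptions are used only where stated.
\begin{enumerate}
\item[(S)] For some $\delta>0$ and all $p\in P_\delta$, the map $h(p,\cdot)$ is of class $C^1$ on $V_\delta$, and $\nabla_xh$ is continuous at $(p^0,x^0)$.
\item[(L)] For some $l,\delta>0$ we have $|h(p,x)-h(q,x)|\le l\|p-q\|$ whenever $p,q\in P_\delta$ and $x\in V_\delta$.
\end{enumerate}
By the mean value inequality, (S) gives \eqref{eq:A} with $A=\nabla_xh(p^0,x^0)$. In particular, (A) and (S) hold in the setting of \cite{BMR}.

For a closed convex cone $C\subset\R^n$, let $\Pi_C$ be the Euclidean projection onto $C$ and $C^\circ$ the polar cone. Recall that
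\begin{equation}\label{eq:Moreau}
c=\Pi_Cu\iff c\in C,\quad u-c\in C^\circ,\quad\langle c,u-c\rangle=0 .
\end{equation}
Let $K=\R^m_-\times\{0\}^{n-m}$ and $r(u)=u-\Pi_Ku$. Then $r(u)\in K^\circ$, $\langle r(u),u\rangle=|r(u)|^2$ and $\nu(p,x)=r(h(p,x))$.

\begin{definition}
The mapping $F$ is \emph{lower semicontinuous} (lsc) if $\dist(x^0,F(p))\to0$ as $p\to p^0$. It is \emph{Lipschitz-like} if, for some $l_F,\delta>0$,
\[
\dist(x,F(p))\le l_F\|p-q\|,\qquad p,q\in P_\delta,\ x\in F(q)\cap V_\delta .
\]
It is \emph{R-regular} if, for some $M,\delta>0$,
\begin{equation}\label{eq:R}
\dist(x,F(p))\le M|\nu(p,x)|_\infty,\qquad p\in P_\delta,\ x\in V_\delta .
\end{equation}
The infimum of all $M$ for which such a $\delta$ exists is the \emph{modulus of R-regularity}.
\end{definition}

\begin{definition}
Put $Z(p)=\{x\in X\mid A^*\nu(p,x)=0\}$, so that $F(p)\subset Z(p)$. The system \eqref{eq:F} is \emph{residually normal} if there is $\delta>0$ such that $Z(p)\cap V_\delta\subset F(p)$ for all $p\in P_\delta$.
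\end{definition}

Residual normality is condition \eqref{eq:RN}.

We shall use Hoffman's lemma \cite{Hof}: the distance from a point to the solution set of a consistent finite system of linear equalities and inequalities is at most a constant times the largest violation, and the constant does not depend on the right-hand side. The lemma applies to continuous functionals on $X$, because their common kernel has a finite-dimensional complement.

\begin{lemma}\label{lem:linear}
There are $L>0$ and a map $T:\R^n\to X$, Lipschitz with constant $L$ and depending only on $A$ and $K$, such that for all $u\in\R^n$:
\begin{enumerate}
\item[(i)] $A^*r(u+AT(u))=0$;
\item[(ii)] $T(u)=0$ if $A^*r(u)=0$;
\item[(iii)] $\|T(u)\|\le L|r(u)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W=AX$ and $D=K+W$. The cone $D$ is polyhedral, hence closed, and $D^\circ=K^\circ\cap\ker A^*$. For $c\in D$, let $s(c)$ be the point of least norm in the nonempty polyhedron $\Phi(c)=\{w\in W\mid c+w\in K\}$.

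The map $s$ is Lipschitz on $D$. This is known \cite{Yen}, and we recall a proof. Let $c^k\to c$ in $D$. Hoffman's lemma gives $w^k\in\Phi(c^k)$ with $w^k\to s(c)$, so $\limsup|s(c^k)|\le|s(c)|$. Every cluster point of $s(c^k)$ lies in $\Phi(c)$ and therefore equals $s(c)$. Thus $s$ is continuous.

Next let $J=\{i\mid c_i+s(c)_i=0\}$. The point $s(c)$ minimizes the norm locally, hence globally, on the affine set $\{w\in W\mid w_i=-c_i,\ i\in J\}$. So $s(c)=s_J(c)$, where $s_J$ is a linear map that depends only on $J$ and is given by a Moore--Penrose inverse. On a segment in $D$, two of the finitely many maps $s_J$ either coincide or agree at no more than one point. By continuity, the segment splits into finitely many subsegments on each of which $s$ equals a single $s_J$. Hence $s$ is Lipschitz with constant $\max_J\|s_J\|$.

Choose a linear right inverse $E:W\to X$ of $A$ and put $T(u)=Es(\Pi_Du)$. This map is Lipschitz; let $L>0$ be a Lipschitz constant.

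(i) Put $c=\Pi_Du$ and $\lambda=u-c$. Then $\lambda\in K^\circ\cap\ker A^*$, and $\lambda$ is orthogonal both to $c$ and to $s(c)\in W$. Since $u+AT(u)=(c+s(c))+\lambda$ and $c+s(c)\in K$, \eqref{eq:Moreau} gives $r(u+AT(u))=\lambda$.

(ii) If $A^*r(u)=0$, then $r(u)\in D^\circ$. Moreover $\Pi_Ku\in D$ is orthogonal to $r(u)$. By \eqref{eq:Moreau}, $\Pi_Du=\Pi_Ku\in K$, and $s$ vanishes on $K$.

(iii) By (ii), $T(\Pi_Ku)=0$. Hence $\|T(u)\|\le L|u-\Pi_Ku|$.
\end{proof}

From now on $T$ and $L$ are as in Lemma \ref{lem:linear}.

\section{An exact criterion of R-regularity}

We first show that the larger mapping $Z$ always has the properties we want for $F$.

\begin{proposition}\label{prop:retraction}
There are $\eta>0$ and a map $R:P_\eta\times V_\eta\to X$ such that, for all $p,q\in P_\eta$ and $v,w\in V_\eta$:
\begin{enumerate}
\item[(i)] $R(p,v)\in Z(p)$, and $R(p,v)=v$ if $v\in Z(p)$;
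\item[(ii)] $\|R(p,v)-v\|\le2L|\nu(p,v)|$;
\item[(iii)] with $y=R(q,w)$,
\[
\|R(p,v)-R(q,w)\|\le2(1+L\|A\|)\|v-w\|+2L|h(p,y)-h(q,y)| .
\]
\end{enumerate}
In particular, $R(p,\cdot)$ is Lipschitz, and $R(p,v)\to x^0$ as $(p,v)\to(p^0,x^0)$.
\end{proposition}

\begin{proof}
Choose $\delta>0$ such that \eqref{eq:A} holds on $P_{2\delta}\times V_{2\delta}$ with $\varepsilon=1/(2L)$. Since $\nu$ is continuous at $(p^0,x^0)$ and vanishes there, there is $\eta\in(0,\delta]$ with $2L|\nu|\le\delta$ on $P_\eta\times V_\eta$. For $(p,v)\in P_\eta\times V_\eta$ define
\[
\Psi_{p,v}(x)=v+T\bigl(h(p,x)-A(x-v)\bigr),\qquad x\in V_{2\delta}.
\]
By \eqref{eq:A}, this map is Lipschitz with constant $1/2$. By Lemma \ref{lem:linear}(iii), $\|\Psi_{p,v}(v)-v\|\le L|\nu(p,v)|$. Hence the closed ball with centre $v$ and radius $2L|\nu(p,v)|$, which lies in $V_{2\delta}$, is mapped into itself. Let $R(p,v)$ be the fixed point of $\Psi_{p,v}$ in this ball. Then (ii) holds.

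Put $x=R(p,v)$ and $u=h(p,x)-A(x-v)$. The fixed point equation reads $T(u)=x-v$, so $u+AT(u)=h(p,x)$. By Lemma \ref{lem:linear}(i), $x\in Z(p)$. If $v\in Z(p)$, then $\Psi_{p,v}(v)=v$ by Lemma \ref{lem:linear}(ii). This proves (i). Finally,
\begin{align*}
\|x-y\|&\le\|\Psi_{p,v}(x)-\Psi_{p,v}(y)\|+\|\Psi_{p,v}(y)-\Psi_{q,w}(y)\|\\
&\le\tfrac12\|x-y\|+(1+L\|A\|)\|v-w\|+L|h(p,y)-h(q,y)|,
\end{align*}
which gives (iii).
\end{proof}

On $Z(p)$, the violation is bounded by the error of linearization.

\begin{lemma}\label{lem:key}
If $x\in Z(p)$ and $y\in F(p)$, then
\[
|\nu(p,x)|\le|h(p,x)-h(p,y)-A(x-y)| .
\]
\end{lemma}

\begin{proof}
The vector $\lambda=\nu(p,x)$ satisfies $\langle\lambda,h(p,x)\rangle=|\lambda|^2$, $\langle\lambda,h(p,y)\rangle\le0$ and $A^*\lambda=0$. Hence $|\lambda|^2\le\langle\lambda,h(p,x)-h(p,y)-A(x-y)\rangle$, and the Cauchy--Schwarz inequality applies.
\end{proof}

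\begin{theorem}\label{thm:criterion}
Under {\rm(A)}, the following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is R-regular.
\item[(b)] The system \eqref{eq:F} is residually normal.
\item[(c)] $F$ is lsc, and there is $\delta>0$ such that, for every $p\in P_\delta$ and $y\in F(p)\cap V_\delta$, the sets $Z(p)$ and $F(p)$ coincide in some neighbourhood of $y$. This neighbourhood may depend on $(p,y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Choose $M$ and $\delta$ such that \eqref{eq:R} holds and \eqref{eq:A} holds with $\varepsilon=1/(4M)$. Let $(p,x)\in P_\delta\times V_{\delta/2}$ be so close to $(p^0,x^0)$ that $2M|\nu(p,x)|<\delta/2$. Suppose that $x\in Z(p)$ and $\nu(p,x)\neq0$. By \eqref{eq:R}, there is $y\in F(p)$ with $\|x-y\|<2M|\nu(p,x)|$, and then $y\in V_\delta$. Lemma \ref{lem:key} gives
\[
|\nu(p,x)|\le\varepsilon\|x-y\|\le\tfrac12|\nu(p,x)|,
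\]
a contradiction.

(b)$\Rightarrow$(a) and (c). We have $R(p,v)\in Z(p)$, and $R(p,v)\to x^0$ as $(p,v)\to(p^0,x^0)$. So (b) gives $R(p,v)\in F(p)$ for all $(p,v)$ near $(p^0,x^0)$. Proposition \ref{prop:retraction}(ii) now yields \eqref{eq:R} with $M=2L\sqrt n$. Taking $v=x^0$ shows that $F$ is lsc. The rest of (c) is immediate from (b).

(c)$\Rightarrow$(b). We may assume that $h(p,\cdot)$ is continuous on $V_\delta$ for $p\in P_\delta$. Decrease $\eta$ so that $\eta\le\delta$ and $R(P_\eta\times V_\eta)\subset V_\delta$. By lower semicontinuity, there is $\eta'\in(0,\eta]$ such that $F(p)\cap V_\eta\ne\emptyset$ for $p\in P_{\eta'}$. Fix such a $p$ and put
\[
U=\{v\in V_\eta\mid R(p,v)\in F(p)\}.
\]
This set contains $F(p)\cap V_\eta$, so it is nonempty. It is closed in $V_\eta$, because $h(p,R(p,\cdot))$ is continuous. It is open by (c), because $R(p,\cdot)$ is continuous with values in $Z(p)\cap V_\delta$. The ball $V_\eta$ is connected, so $U=V_\eta$. For $v\in Z(p)\cap V_\eta$ we conclude that $v=R(p,v)\in F(p)$.
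\end{proof}

\begin{remark}
The gradients in \eqref{eq:RN} cannot be taken at the moving point. For the single inequality $h(x)=x^2\le0$ on $\R$, the product $\nu(x)h'(x)$ is nonzero at every infeasible point, yet there is no error bound.
\end{remark}

\begin{remark}\label{rem:quasi}
The parametric form of quasinormality (cf.\ \cite{MT}) forbids a nonzero $\lambda\in K^\circ\cap\ker A^*$ together with a sequence $(p^k,x^k)\to(p^0,x^0)$ such that $\lambda_ih_i(p^k,x^k)>0$ whenever $\lambda_i\ne0$. It implies residual normality. Indeed, suppose that $x^k\in Z(p^k)\setminus F(p^k)$ and $(p^k,x^k)\to(p^0,x^0)$. Pass to a subsequence on which the sign pattern of $\nu(p^k,x^k)$ is constant, and let $\lambda$ be any one of these vectors.
\end{remark}

The characterizations in \cite{BMR,GM} require constants that are bounded along $\gr F$. Statement (c) shows that it suffices to control their growth. For $y\in F(p)$, let $\kappa(p,y)\in[0,+\infty]$ be the infimum of all $M>0$ such that $\dist(x,F(p))\le M|\nu(p,x)|$ for all $x$ near $y$, with $p$ fixed.

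\begin{corollary}
Assume {\rm(S)}. Then $F$ is R-regular if and only if it is lsc and, for all $(p,y)\in\gr F$ near $(p^0,x^0)$, the number $\kappa(p,y)$ is finite and
\begin{equation}\label{eq:growth}
\kappa(p,y)\,\|\nabla_xh(p,y)-A\|<1 .
\end{equation}
\end{corollary}

\begin{proof}
If $F$ is R-regular, then it is lsc and $\kappa$ is bounded near $(p^0,x^0)$. So \eqref{eq:growth} follows from (S).

Conversely, fix $(p,y)$ and choose $M>\kappa(p,y)$ and $\gamma>\|\nabla_xh(p,y)-A\|$ with $M\gamma<1$. The map $h(p,\cdot)-A$ is Lipschitz near $y$ with constant $\gamma$. If $x\in Z(p)\setminus F(p)$ were sufficiently close to $y$, there would be $z\in F(p)$, also close to $y$, with $\|x-z\|\le M|\nu(p,x)|$. Lemma \ref{lem:key} would give $|\nu(p,x)|\le M\gamma|\nu(p,x)|$, which is impossible. Thus Theorem \ref{thm:criterion}(c) holds.
\end{proof}

The strict inequality in \eqref{eq:growth} is sharp. For the scalar equation $px=0$ at $(0,0)$, the mapping $F$ is lsc and the product in \eqref{eq:growth} is at most $1$, but $F$ is not R-regular.

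We turn to the best constant in \eqref{eq:R}. For $J\subset I$ and $d\in X$ put
\[
\sigma_J(d)=\max\{0,\ \langle a_i,d\rangle\ (i\in J),\ |\langle a_i,d\rangle|\ (i\in I_0)\},\qquad
\Gamma_J=\{d\mid\sigma_J(d)=0\}.
\]
Let $H_J$ be the least nonnegative number with $\dist(\cdot,\Gamma_J)\le H_J\sigma_J$ on $X$. It is finite by Hoffman's lemma. Let $\mathcal A$ be the family of sets $J\subset I$ such that every neighbourhood of $(p^0,x^0)$ contains a point $(p,y)\in\gr F$ with $I(p,y)=J$.

Formulas for the modulus as a limit over nearby multipliers or subgradients are given in \cite{GM,LMY}; see also \cite{CHLP,Cam} for calmness moduli of inequality systems. In the following formula, nearby points enter only through the finite family $\mathcal A$.

\begin{theorem}\label{thm:modulus}
If the system \eqref{eq:F} is residually normal, then the modulus of R-regularity equals $H:=\max_{J\in\mathcal A}H_J$.
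\end{theorem}

\begin{proof}
Let $M>0$ be any constant for which \eqref{eq:R} holds; one exists by Theorem \ref{thm:criterion}. Given $\varepsilon\in(0,1)$, choose $\delta$ such that \eqref{eq:A} and \eqref{eq:R} hold and $I(p,y)\in\mathcal A$ for all $(p,y)\in\gr F\cap(P_\delta\times V_\delta)$. For such $(p,y)$ and $J=I(p,y)$, \eqref{eq:A} gives
\begin{equation}\label{eq:alpha}
\sigma_J(d)\le|\nu(p,y+d)|_\infty+\varepsilon\|d\|\qquad\text{if }y+d\in V_\delta .
\end{equation}
Inactive constraints stay inactive near $y$. So for each $d\in X$ and all small $t>0$,
\begin{equation}\label{eq:beta}
\dist(y+td,F(p))\le Mt\bigl(\sigma_J(d)+\varepsilon\|d\|\bigr).
\end{equation}

\emph{Lower bound.} Fix $J\in\mathcal A$ and $d\in X$, and take $(p,y)$ as above with $I(p,y)=J$. By \eqref{eq:beta}, for small $t>0$ there is $d'$ with $y+td'\in F(p)\cap V_\delta$ and
\[
\|d-d'\|\le M(\sigma_J(d)+\varepsilon\|d\|)+\varepsilon .
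\]
By \eqref{eq:alpha}, $\sigma_J(d')\le\varepsilon\|d'\|$. Hence $\dist(d,\Gamma_J)\le\|d-d'\|+H_J\varepsilon\|d'\|$. Letting $\varepsilon\to0$ gives $\dist(d,\Gamma_J)\le M\sigma_J(d)$. Thus $H\le M$.

\emph{Upper bound.} Let $(p,v)\in P_\delta\times V_{\delta/4}$ be so close to $(p^0,x^0)$ that $M|\nu(p,v)|_\infty<\delta/4$. The set $C=\{z\in F(p)\mid\|z-v\|\le\delta/2\}$ is closed, and $\dist(v,C)<\delta/4$. Ekeland's variational principle gives $y\in C$ with $\|v-y\|<\delta/4$ and
\begin{equation}\label{eq:Ek}
\|v-y\|\le\|v-z\|+\varepsilon\|z-y\|,\qquad z\in C .
\end{equation}
Put $d=v-y$ and $J=I(p,y)$, and let $w\in\Gamma_J$. By \eqref{eq:beta}, for small $t\in(0,1)$ there is $z\in C$ with $\|z-y-tw\|\le2M\varepsilon t\|w\|$. Insert this $z$ in \eqref{eq:Ek} and use $\|d-tw\|\le(1-t)\|d\|+t\|d-w\|$. After division by $t$ we get
\[
\|d\|\le\|d-w\|+\varepsilon'\|w\|,\qquad\varepsilon'=\varepsilon(1+2M+2M\varepsilon).
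\]
Now use $\|w\|\le\|d\|+\|d-w\|$, take the infimum over $w$, and apply \eqref{eq:alpha}:
\[
(1-\varepsilon')\|d\|\le(1+\varepsilon')\dist(d,\Gamma_J)\le(1+\varepsilon')H\bigl(|\nu(p,v)|_\infty+\varepsilon\|d\|\bigr).
\]
Since $\dist(v,F(p))\le\|d\|$, for small $\varepsilon$ the modulus is at most
\[
\frac{(1+\varepsilon')H}{1-\varepsilon'-(1+\varepsilon')H\varepsilon}.
\]
This tends to $H$ as $\varepsilon\to0$.
\end{proof}

\section{Rank conditions and R-regularity}

In this section we assume (S). We prove a sufficient condition for residual normality in which only one family of gradients is tested at each feasible point. First we recall the two conditions it extends.

\begin{definition}
RCRCQ \cite{MS,BMR} holds if, for each $J\subset I(p^0,x^0)$, the family $\{\nabla_xh_i(p,x)\}_{i\in I_0\cup J}$ has constant rank for $(p,x)\in P\times X$ near $(p^0,x^0)$.

RCPLD \cite{AHSS1,MM} holds if there are a neighbourhood $U$ of $(p^0,x^0)$ in $P\times X$ and a set $B_0\subset I_0$, indexing a basis of $\operatorname{span}\{a_i\}_{i\in I_0}$, with two properties:
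\begin{enumerate}
\item[(i)] the family $\{\nabla_xh_i\}_{i\in I_0}$ has constant rank on $U$;
\item[(ii)] if $J\subset I(p^0,x^0)$ and some nonzero $\mu\in K^\circ\cap\ker A^*$ is supported in $B_0\cup J$, then $\{\nabla_xh_i\}_{i\in B_0\cup J}$ is linearly dependent at every point of $U$.
\end{enumerate}
\end{definition}

Call a set $J\subset I$ \emph{balanced} if there is $\mu\in\ker A^*$ with $\mu_i>0$ for $i\in J$ and $\mu_i=0$ for $i\in I\setminus J$. The empty set is balanced, and so is a union of balanced sets. Hence $I(p,y)$ has a largest balanced subset, which we denote by $I_-(p,y)$.

\begin{theorem}\label{thm:rank}
Assume that
\begin{enumerate}
\item[1)] $F$ is lsc;
\item[2)] for every $(p,y)\in\gr F$ near $(p^0,x^0)$, with $N=I_0\cup I_-(p,y)$,
\begin{equation}\label{eq:rank}
\rank\{\nabla_xh_i(p,x)\}_{i\in N}\le\rank\{a_i\}_{i\in N}
\end{equation}
for all $x$ in some neighbourhood of $y$, which may depend on $(p,y)$.
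\end{enumerate}
Then the system \eqref{eq:F} is residually normal and $F$ is R-regular.
\end{theorem}

\begin{proof}
For an index set $N$, regard $\R^N$ as a coordinate subspace of $\R^n$. Let $h_N$ and $A_N$ be $h$ and $A$ with the components outside $N$ replaced by zero.

Suppose that Theorem \ref{thm:criterion}(c) fails. Then there are points $(p^k,y^k)\to(p^0,x^0)$ in $\gr F$ such that $y^k$ lies in the closure of $Z(p^k)\setminus F(p^k)$. We may assume that $J=I_-(p^k,y^k)$ does not depend on $k$. Put $N=I_0\cup J$, so that $h_N(p^k,y^k)=0$.

If $x\in Z(p^k)$ is close to $y^k$, then $\{i\in I\mid\nu_i(p^k,x)>0\}$ is a subset of $I(p^k,y^k)$. It is balanced, with $\mu=\nu(p^k,x)$, so it is contained in $J$. Therefore
\begin{equation}\label{eq:support}
\nu(p^k,x)=r(h_N(p^k,x))\qquad\text{for $x\in Z(p^k)$ near $y^k$.}
\end{equation}

Let $B\subset N$ index a basis of $\operatorname{span}\{a_i\}_{i\in N}$, and let $E:\R^B\to X$ be a linear right inverse of $A_B$. The maps $\nabla_xh_B(p^k,y^k)E$ tend to the identity of $\R^B$, so $\nabla_xh_B(p^k,y^k)$ maps onto $\R^B$ for large $k$. Let $Q_k$ be a bounded projection onto its kernel $X_k$. By the inverse function theorem,
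\[
x\mapsto(\xi,z)=\bigl(h_B(p^k,x),Q_k(x-y^k)\bigr)
\]
is a $C^1$ diffeomorphism of a neighbourhood of $y^k$ onto a product of balls in $\R^B\times X_k$. In these coordinates, the components of $h_N(p^k,\cdot)$ indexed by $B$ equal $\xi$. By \eqref{eq:rank}, the derivative of $h_N(p^k,\cdot)$ has rank at most $|B|$, so its partial derivative in $z$ vanishes. Hence, near $y^k$,
\[
h_N(p^k,x)=\psi_k(h_B(p^k,x))
\]
for a $C^1$ map $\psi_k$ with $\psi_k(0)=0$. The chain rule gives
\[
\nabla_xh_N(p^k,y^k)E=\psi_k'(0)\nabla_xh_B(p^k,y^k)E,
\]
and so $\psi_k'(0)\to A_NE$.

Choose $x^k\in Z(p^k)\setminus F(p^k)$ so close to $y^k$ that \eqref{eq:support} applies and the vectors $u^k=h_N(p^k,x^k)$ and $\xi^k=h_B(p^k,x^k)$ satisfy $|u^k-\psi_k'(0)\xi^k|\le|\xi^k|/k$. By \eqref{eq:support}, $u^k\neq0$ and $A^*r(u^k)=0$. Let $u$ be a cluster point of $u^k/|u^k|$. Since $|\xi^k|\le|u^k|$, we have $u=A_Nd$ for some $d\in X$. Since $r$ is continuous and positively homogeneous, $A^*r(u)=0$. The vector $r(u)$ is supported in $N$, so
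\[
|r(u)|^2=\langle r(u),u\rangle=\langle r(u),Ad\rangle=0 .
\]
Thus $u_i=0$ for $i\in I_0$ and $u_i\le0$ for $i\in J$. Take $\mu$ from the definition of the balanced set $J$. Then $\sum_{i\in J}\mu_iu_i=\langle\mu,Ad\rangle=0$, which forces $u=0$. This contradicts $|u|=1$.
\end{proof}

\begin{proposition}\label{prop:RCPLD}
Each of RCRCQ and RCPLD implies hypothesis {\rm2)} of Theorem \ref{thm:rank}.
\end{proposition}

\begin{proof}
Near $(p^0,x^0)$ we have $I(p,y)\subset I(p^0,x^0)$. It therefore suffices to prove \eqref{eq:rank} for all $(p,x)$ near $(p^0,x^0)$ when $N=I_0\cup J$ and $J\subset I(p^0,x^0)$ is balanced. Under RCRCQ this is part of the definition.

Assume RCPLD. Let $\Lambda$ be the space of vectors in $\ker A^*$ supported in $B_0\cup J$, and let $C=\Lambda\cap K^\circ$. The polyhedral cone $C$ is pointed, because $\{a_i\}_{i\in B_0}$ is independent. It contains a vector that is positive on $J$, because $J$ is balanced and $\{a_i\}_{i\in B_0}$ spans $\{a_i\}_{i\in I_0}$. Hence $C$ spans $\Lambda$, and $\Lambda$ has a basis $\mu^1,\dots,\mu^t$ of unit vectors on extreme rays of $C$.

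Put $J_j=\{i\in J\mid\mu^j_i>0\}$. If $\mu\in\Lambda$ is supported in $B_0\cup J_j$, then $\mu^j\pm\tau\mu\in C$ for small $\tau>0$, so $\mu$ is a multiple of $\mu^j$. By RCPLD, for $(p,x)\in U$ there is a unit vector $\mu^j(p,x)\in\ker\nabla_xh(p,x)^*$ supported in $B_0\cup J_j$. Choose its sign so that $\langle\mu^j(p,x),\mu^j\rangle\ge0$. As $(p,x)\to(p^0,x^0)$, its only possible cluster point is $\mu^j$. So $\mu^1(p,x),\dots,\mu^t(p,x)$ are independent near $(p^0,x^0)$, and there
\[
\rank\{\nabla_xh_i(p,x)\}_{i\in B_0\cup J}\le|B_0|+|J|-t=\rank\{a_i\}_{i\in I_0\cup J}.
\]
The gradients indexed by $B_0$ stay independent near $(p^0,x^0)$. By the constant rank assumption they span those indexed by $I_0$, so $B_0$ may be replaced by $I_0$ on the left.
\end{proof}

Thus Theorem \ref{thm:rank} contains the R-regularity theorems for lsc mappings in \cite{BMR,MM} and extends them to Banach spaces. Its hypothesis is strictly weaker. For $p,x\in\R$, the inequalities $x-p\le0$, $p-x\le0$, $(x-p)^2\le0$ satisfy 1) and 2) at the origin, while RCPLD fails for $J=\{3\}$.

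At the single point $(p,y)=(p^0,x^0)$, hypothesis 2) is the condition CRSC of \cite{AHSS2,KMO}. With a parameter present, the index set belonging to that point is not enough, even if its rank is constant in both variables.

\begin{example}
Let $X=\R$ and $P=\R^2_+$, and consider at the origin the inequalities
\[
x-p_1\le0,\qquad -x-p_1\le0,\qquad x^2-p_2\le0 .
\]
Here $P=\dom F$, and $F$ is lsc because $0\in F(p)$. We have $I_-(0,0)=\{1,2,3\}$, and the three gradients have rank one everywhere. But for $t>0$ we have $F(t,t^2)=[-t,t]$ and $F(t,0)=\{0\}$. So $F$ is neither Lipschitz-like nor R-regular. Accordingly, $\nu((t,0),t)=(0,0,t^2)$ lies in $\ker A^*$.
\end{example}

Theorem \ref{thm:criterion} also settles cases that no test on the partial gradients can distinguish.

\begin{example}
Let $X=\R^2$ and $P=\R$, and consider at the origin the two systems of inequalities given by
\[
h^{\pm}(p,x)=(-x_2,\ x_2-x_1^3,\ \pm p^2-x_1).
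\]
They agree at $p=0$ and have the same partial gradients in $x$ everywhere. Both solution mappings are lsc, since $(p^2,0)$ is feasible. The equation $A^*\nu=0$ means that $\nu_3=0$ and $\nu_1=\nu_2$.

For $h^+$, the equality $\nu_3=0$ gives $x_1\ge0$. Then $h_1^++h_2^+=-x_1^3\le0$, so $\nu_1$ and $\nu_2$ cannot both be positive, and $\nu=0$. This system is R-regular. For $h^-$, the point $x=(-p^2,-p^6/2)$ has $\nu=(p^6/2,p^6/2,0)$. This system is not R-regular.

The first two gradients are opposite at the origin and independent when $x_1\neq0$. So $h^+$ violates RCRCQ, RCPLD, CRSC and hypothesis 2) of Theorem \ref{thm:rank}. It also violates the quasinormality condition of Remark \ref{rem:quasi}: take $\lambda=(1,1,0)$, $p=0$ and $x=(-t,-t^3/2)$ with $t\downarrow0$.
\end{example}

\section{Lipschitz-likeness and Lipschitz selections of $F$}

We now add Lipschitz dependence on the parameter and obtain the main result.

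\begin{theorem}\label{thm:main}
Under {\rm(A)} and {\rm(L)}, the following are equivalent.
\begin{enumerate}
\item[(a)] The system \eqref{eq:F} is residually normal.
\item[(b)] $F$ is R-regular.
\item[(c)] There are $\eta,M>0$ and a Lipschitz map $R:P_\eta\times V_\eta\to X$ such that
\[
R(p,v)\in F(p),\qquad\|R(p,v)-v\|\le M|\nu(p,v)|_\infty
\]
for all $(p,v)\in P_\eta\times V_\eta$.
\end{enumerate}
If they hold, then $F$ is Lipschitz-like with constant $2Ll$. Moreover, there is $\eta>0$ such that, for every $q\in P_\eta$ and $v\in F(q)\cap V_\eta$, the mapping $F$ has a selection on $P_\eta$ that is Lipschitz with constant $2Ll$ and takes the value $v$ at $q$.
\end{theorem}

\begin{proof}
Clearly (c) implies (b), and (b) implies (a) by Theorem \ref{thm:criterion}.

Assume (a), and choose $\delta$ that serves both for residual normality and for (L). Take $R$ from Proposition \ref{prop:retraction}, with $\eta\le\delta$ so small that $R(P_\eta\times V_\eta)\subset V_\delta$. Then $R(p,v)\in Z(p)\cap V_\delta\subset F(p)$. Part (ii) of the proposition gives the estimate in (c) with $M=2L\sqrt n$. Part (iii) and (L) give
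\[
\|R(p,v)-R(q,w)\|\le2(1+L\|A\|)\|v-w\|+2Ll\|p-q\| .
\]
This proves (c).

If $q\in P_\eta$ and $v\in F(q)\cap V_\eta$, then $R(q,v)=v$. So $R(\cdot,v)$ is the required selection, and $\dist(v,F(p))\le\|R(q,v)-R(p,v)\|\le2Ll\|p-q\|$ for $p\in P_\eta$.
\end{proof}

Together with Theorem \ref{thm:rank} and Proposition \ref{prop:RCPLD}, this gives the following.

\begin{corollary}
Assume {\rm(S)} and {\rm(L)}, and let $F$ be lsc. If RCRCQ, RCPLD or hypothesis {\rm2)} of Theorem \ref{thm:rank} holds, then so do all the statements of Theorem \ref{thm:main}.
\end{corollary}

The Lipschitz-like property under RCRCQ, for a Hilbert space $X$ and $P=\dom F$, is \cite[Theorem 5.3]{BMR}. Assumption (L) is used there as well, in the proof of \cite[Theorem 5.1]{BMR}. The scalar equation $x=\sqrt{|p|}$ shows that it cannot be omitted.

The existence of selections is a strictly stronger conclusion than Lipschitz-likeness, even for $C^1$ data.

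\begin{example}
Identify $X=P=\R^2$ with $\mathbb C$, and let $F(p)=\{x\mid x^2-p|p|=0\}$. Then $F(se^{i\theta})=\{\pm se^{i\theta/2}\}$ for $s\ge0$. If $s,t\ge0$ and $|\theta-\omega|\le\pi$, then
\[
|se^{i\theta/2}-te^{i\omega/2}|\le|se^{i\theta}-te^{i\omega}| .
\]
So $F$ is Lipschitz-like at the origin. It has no continuous selection near $0$, because there is no continuous square root on a circle around $0$.
\end{example}

\begin{remark}
This example also shows that residual normality is not necessary for Lipschitz-likeness in general. It is necessary for right-hand side perturbations, where $h(p,x)=g(x)-p$ and $P=\dom F\subset\R^n$. In that case $x\in F(p+\nu(p,x))$, so Lipschitz-likeness gives $\dist(x,F(p))\le l_F|\nu(p,x)|$ near $(p^0,x^0)$. For such systems, Lipschitz-likeness is therefore equivalent to (a)--(c) of Theorem \ref{thm:main}.
\end{remark}

\section{Application to bilevel programming}

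Consider the problem
\begin{equation}\label{eq:BL}
\text{minimize } G(p,x)\quad\text{subject to }p\in P,\ x\in S(p),
\end{equation}
where $S(p)$ is the set of minimizers of $f(p,\cdot)$ on $F(p)$. Let $\varphi(p)=\inf\{f(p,x)\mid x\in F(p)\}$. We assume that $x^0\in S(p^0)$, that $\varphi$ is finite on $P$ and continuous at $p^0$, and that $G$ is Lipschitz near $(p^0,x^0)$. We also assume that $f$ satisfies (A), with derivative $a_0\in X^*$.

The mapping $S$ is obtained by adding the inequality $f(p,x)-\varphi(p)\le0$ to \eqref{eq:F}. Since $\varphi$ does not depend on $x$, the enlarged system satisfies (A). It is residually normal precisely when, for all $(p,x)$ near $(p^0,x^0)$,
\begin{equation}\label{eq:RNS}
\max\{f(p,x)-\varphi(p),0\}\,a_0+A^*\nu(p,x)=0\quad\Longrightarrow\quad x\in S(p).
\end{equation}
By Theorem \ref{thm:criterion}, condition \eqref{eq:RNS} is equivalent to R-regularity of $S$. That property is used in \cite{BMR,MM} to obtain partial calmness in the sense of Ye and Zhu \cite{YZ}, which is part (i) below. Part (ii) shows that the lower level can moreover be eliminated by a Lipschitz substitution.

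\begin{theorem}
Suppose that \eqref{eq:RNS} holds.
\begin{enumerate}
\item[(i)] If $(p^0,x^0)$ is a local solution of \eqref{eq:BL}, then for all large $\mu$ it is a local minimizer of $G(p,x)+\mu(f(p,x)-\varphi(p))$ subject to $p\in P$ and $x\in F(p)$.
\item[(ii)] Suppose in addition that $f$ and $h$ satisfy {\rm(L)} and that $F$ is Lipschitz-like. Then there are $\eta>0$ and a Lipschitz map $R:P_\eta\times V_\eta\to X$ such that $R(p,v)\in S(p)$, and $R(p,v)=v$ whenever $v\in S(p)$. The point $(p^0,x^0)$ is a local solution of \eqref{eq:BL} if and only if it is a local minimizer of $G(p,R(p,v))$ on $P_\eta\times V_\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R$ and $L$ belong to the enlarged system. By \eqref{eq:RNS}, $R(p,v)\in S(p)$ for $(p,v)$ near $(p^0,x^0)$.

(i) Let $l_0$ be a Lipschitz constant of $G$. For $(p,v)\in\gr F$ near $(p^0,x^0)$, Proposition \ref{prop:retraction}(ii) gives
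\[
G(p^0,x^0)\le G(p,R(p,v))\le G(p,v)+2Ll_0\bigl(f(p,v)-\varphi(p)\bigr).
\]
So every $\mu\ge2Ll_0$ has the required property.

(ii) Let $p,q$ be near $p^0$ and put $x=R(q,x^0)\in S(q)$. Since $x$ is near $x^0$, there is $y\in F(p)$ with $\|x-y\|\le2l_F\|p-q\|$. By (A) and (L), $f$ is Lipschitz near $(p^0,x^0)$. Hence
\[
\varphi(p)-\varphi(q)\le f(p,y)-f(q,x)\le c\|p-q\|
\]
with $c$ independent of $p$ and $q$. By symmetry, $\varphi$ is Lipschitz near $p^0$. So the enlarged system satisfies (L), and Theorem \ref{thm:main} applies to it. The map $(p,v)\mapsto(p,R(p,v))$ is continuous, takes values in $\gr S$, and fixes the points of $\gr S$ near $(p^0,x^0)$. This gives the last assertion.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHSS1} R. Andreani, G. Haeser, M. L. Schuverdt, P. J. S. Silva, \emph{A relaxed constant positive linear dependence constraint qualification and applications}, Math. Program. 135 (2012), 255--273.

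\bibitem{AHSS2} R. Andreani, G. Haeser, M. L. Schuverdt, P. J. S. Silva, \emph{Two new weak constraint qualifications and applications}, SIAM J. Optim. 22 (2012), 1109--1135.

\bibitem{ARS} R. Andreani, M. da Rosa, L. D. Secchin, \emph{A new constant-rank-type condition related to MFCQ and local error bounds}, J. Optim. Theory Appl. 209 (2026).

\bibitem{BMR} E. M. Bednarczuk, L. I. Minchenko, K. E. Rutkowski, \emph{On Lipschitz-like continuity of a class of set-valued mappings}, arXiv:1905.08173. Theorem numbers refer to the arXiv version of May 2019.

\bibitem{BeI} R. Behling, A. Iusem, \emph{The effect of calmness on the solution set of systems of nonlinear equations}, Math. Program. 137 (2013), 155--165.

\bibitem{BI} A. Ben-Israel, \emph{A modified Newton--Raphson method for the solution of systems of equations}, Israel J. Math. 3 (1965), 94--98.

\bibitem{Cam} J. Camacho, \emph{Calmness modulus of parameterized convex constraint systems: exact closed-form formulas via second-order admissibility}, arXiv:2611.06224.

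\bibitem{CHLP} M. J. C\'anovas, R. Henrion, M. A. L\'opez, J. Parra, \emph{Outer limit of subdifferentials and calmness moduli in linear and nonlinear programming}, J. Optim. Theory Appl. 169 (2016), 925--952.

\bibitem{GM} H. Gfrerer, B. S. Mordukhovich, \emph{Robinson stability of parametric constraint systems via variational analysis}, SIAM J. Optim. 27 (2017), 438--465; arXiv:1609.02238.

\bibitem{Hof} A. J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem{Jan} R. Janin, \emph{Directional derivative of the marginal function in nonlinear programming}, Math. Programming Stud. 21 (1984), 110--126.

\bibitem{KMO} A. Y. Kruger, L. Minchenko, J. V. Outrata, \emph{On relaxing the Mangasarian--Fromovitz constraint qualification}, Positivity 18 (2014), 171--189.

\bibitem{LMY} M. H. Li, K. W. Meng, X. Q. Yang, \emph{On error bound moduli for locally Lipschitz and regular functions}, Math. Program. 171 (2018), 463--487.

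\bibitem{MM} P. Mehlitz, L. I. Minchenko, \emph{R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization}, Set-Valued Var. Anal. 30 (2022), 179--205; arXiv:2005.06768.

\bibitem{MS} L. Minchenko, S. Stakhovski, \emph{Parametric nonlinear programming problems under the relaxed constant rank condition}, SIAM J. Optim. 21 (2011), 314--332.

\bibitem{MT} L. Minchenko, A. Tarakanov, \emph{On error bounds for quasinormal programs}, J. Optim. Theory Appl. 148 (2011), 571--579.

\bibitem{Rob72} S. M. Robinson, \emph{Extension of Newton's method to nonlinear functions with values in a cone}, Numer. Math. 19 (1972), 341--347.

\bibitem{Rob76} S. M. Robinson, \emph{Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems}, SIAM J. Numer. Anal. 13 (1976), 497--513.

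\bibitem{YZ} J. J. Ye, D. L. Zhu, \emph{Optimality conditions for bilevel programming problems}, Optimization 33 (1995), 9--27.

\bibitem{Yen} N. D. Yen, \emph{Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint}, Math. Oper. Res. 20 (1995), 695--708.

\end{thebibliography}
\end{document}
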